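\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A Square-Root Law for High-Dimensional Estimation of Information-Theoretic Quantities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forest estimators of conditional entropy and mutual information first learn posterior probabilities and then average their entropy. In high dimensions the first step is expensive, since a model with $N$ parameters can require on the order of $N$ samples. We prove that this step can be skipped. If the feature distribution is known and satisfies a log-Sobolev inequality, then the information captured by any $N$-dimensional softmax model of bounded Sobolev norm can be estimated to any fixed accuracy from $O(\sqrt N)$ samples, with no assumption on the labels. This order is optimal, and at this sample size every predictor may be at chance. For $d$ independent features on unknown scales, the estimator needs only their ranks. We then determine the cost of measuring the information in a forest of depth $k$. It is $\Theta(\log d)$ samples for an uncalibrated forest and $\Theta(d^{k/2})$ for a Platt-scaled forest, although predicting with the latter takes order $d^k$. For an isotonically calibrated forest, the exponent tends to $k$ as the accuracy improves.
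\end{abstract}

\section{Introduction}

Scientists often need to know how much a set of measurements says about a label, even when they have too few samples to predict that label. Let $X$ be a vector of $d$ features and let $Y$ be categorical. The mutual information (MI) $I(X;Y)=H(Y)-H(Y|X)$ answers this question. Perry et al.\ \cite{perry} proposed estimating it with decision forests, because nearest neighbor estimators deteriorate when $d$ is large or the features have different scales. They compare ordinary, honest, Platt-scaled and isotonically calibrated forests, give a consistency result in fixed dimension, and leave convergence rates open.

All of these estimators pass through an estimate of the posterior $p(y\mid x)$. This works when a few features carry the signal. When the signal is spread over many weak interactions of order $k$, learning anything about the posterior takes about $d^k$ samples. We ask whether measuring the information is equally hard.

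For squared error, it is classical that the size of a signal can be estimated from the square root of the sample size needed to recover it. For entropy, the classical results point the other way: on an alphabet of size $N$, one saves only a logarithmic factor. We show that the square-root saving returns in high dimensions, for entropy and for every Lipschitz summary of the fitted posterior.

\paragraph{Contributions:} The results appear in the following order.
\begin{itemize}
\item We show that prediction in an $N$-dimensional model remains at chance until the sample size is of order $N$ (Lemma~\ref{lem:predict}).
\item We estimate the information captured by the model from $O(\sqrt N)$ samples (Theorem~\ref{thm:main}). The model may be nonlinear in the features and misspecified, and the features may be dependent.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}).
\item For independent features with unknown marginals, we give a polynomial-time version that is invariant to increasing transformations of each feature (Theorem~\ref{thm:rank}).
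\item We show that the three ways of calibrating a forest lead to three different sample complexities (Theorem~\ref{thm:three}).
\end{itemize}

\section{Background}

We first define the target quantities and then review what is known about estimating them.

\subsection{Mutual Information}

Let $Y\in[K]=\{1,\dots,K\}$, write $p_y(x)=P(Y=y\mid X=x)$, and let $\mathcal D_n$ consist of $n$ independent copies of $(X,Y)$. Logarithms are natural, and $h$ is the binary entropy function. For $t\in\Real^K$, let $\psi(t)=\log\sum_y e^{t_y}$ and let $\sigma=\nabla\psi$ be the softmax map. Given a class $\F$ of $\Real^K$-valued functions, define
\[
H_\F(Y|X)=\inf_{f\in\F}\E\big[-\log\sigma_Y(f(X))\big],\qquad I_\F=H(Y)-H_\F(Y|X).
\]
Up to the choice of baseline, $I_\F$ is the usable information of Xu et al.\ \cite{xu}. It satisfies
\begin{equation}\label{eq:gap}
I(X;Y)-I_\F=\inf_{f\in\F}\E\KL\big(p(X)\,\|\,\sigma(f(X))\big).
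\end{equation}
Thus $I_\F$ is always a lower bound on the MI, and equals it when the model contains the true posterior.

\subsection{Related Work}

Nearest neighbor estimators \cite{ksg} have strong guarantees in fixed dimension \cite{jgh}, but degrade in high-dimensional benchmarks \cite{perry,czyz}. Classifier-based estimators \cite{perry,ccmi,zheng} rely on a classifier that is close to optimal. The bounds for usable information in \cite{xu} rest on uniform convergence, so they too require enough data to learn.

Square-root rates for quadratic functionals are classical \cite{bickel,ingster}. Nonsmooth functionals, including entropy, are estimated by polynomial approximation followed by unbiased estimation of the polynomial, and the gain is typically logarithmic \cite{lns,valiant,jvhw,wuyang}. We borrow this general plan, as well as the moment matching used in the lower bounds of those papers.

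The closest result is due to Kong and Valiant \cite{kong}; see also \cite{dicker,verzelen}. From $O(\sqrt d)$ samples with isotropic features, they estimate the squared error of the best linear predictor. For Gaussian features, they also estimate the Bayes error of a correctly specified linear logistic model. The Gaussian logistic problem reduces to estimating a single norm, and related moment identities are developed in \cite{chen}. Lee et al.\ \cite{lee} reach the $\sqrt d$ scale for a nonlinear functional of a linear regression function, using polynomial approximation under a sub-Gaussian type of condition. Blanc et al.\ \cite{blanc} estimate the accuracy of a single greedy tree from few labels, which they choose actively.

Two obstacles separate these results from ours. First, $H_\F$ is the value of an $N$-dimensional optimization problem with no closed form. Second, nonlinear models have heavy tails. The cube of a Gaussian, which is a limit of depth-three models, is not determined by its moments \cite{berg}, so one cannot simply approximate entropy by a polynomial in the log-odds. To our knowledge, no square-root bound was known for the information in general nonlinear logistic models.

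\section{Posterior Estimation in High Dimensions}

We describe the forest models, place them in a general setting, and record the cost of learning them.

\subsection{Decision Forest Models for the Posterior}\label{sec:forests}

In the forest models, the features are independent with unknown continuous distribution functions $F_j$. After monotone rescaling, this is the uniform design used in the theory of \cite{perry}. Fix a depth $k\ge1$ and an even number $q$ of quantile bins. Put $U_j=F_j(X_j)$ and $B_j=\lceil qU_j\rceil$, so that $B$ is uniform on $[q]^d$. Trees split on events $\{B_j>t\}$.

The trees of depth at most $k$ span the space $V_k$ of sums of functions of at most $k$ coordinates of $B$. Its dimension is
\[
\dim V_k=\sum_{j\le k}\binom dj(q-1)^j\asymp d^k .
\]
The next three classes have binary labels, and $p$ denotes the probability of the first label. The number of trees is unrestricted.

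\subsubsection{Random Forests}
A \emph{forest} is a convex combination of trees of depth at most $k$ with leaf values in $[0,1]$. The class RF consists of the distributions for which $p$ is a forest.

\subsubsection{Calibrated Forests}
Platt scaling passes an affine function of a forest through the logistic function. Every $f\in V_k$ is a positive multiple of a forest plus a constant: expand $f$ in indicators of leaves, and replace those with negative coefficients by their complements. Accordingly, for a fixed $M\ge1$, the class SigRF consists of the distributions with
\[
p=1/(1+e^{-f(B)}),\qquad f\in V_k,\quad \E f(B)^2\le M^2 .
\]
Isotonic calibration allows any nondecreasing link $m:\Real\to[0,1]$. The class IRF consists of the distributions with $p=m(f(B))$ for some such $m$ and some $f\in V_k$.

\subsection{Sample Complexity of Posterior Estimates}

Now let $X$ have a general law $\mu$. Unmarked norms and inner products are those of $L^2(\mu)$ or $L^2(\mu)^K$.

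\begin{assumption}\label{as:lsi}
The law $\mu$ is known. It carries a known symmetric Markov semigroup $e^{-t\Gen}$ whose Dirichlet form $\En(u)=\|\Gen^{1/2}u\|^2$ satisfies the log-Sobolev inequality
\[
\int u^2\log u^2\,d\mu\le 2\kappa\,\En(u)\qquad\text{whenever }\|u\|=1 .
\]
\end{assumption}

Knowing $\mu$ idealizes a semi-supervised setting with abundant unlabeled data. With $\En(u)=\int|\nabla u|^2d\mu$, the inequality holds with a dimension-free $\kappa$ for Gaussians of bounded covariance, strongly log-concave laws, and bounded perturbations of their log-densities \cite{bgl}. It also holds for the uniform law on $[q]^d$, with $\kappa$ depending only on $q$, when each coordinate is resampled at rate one \cite{dsc}. In that case $\En(u)=\sum_j\E\Var_j u$, where $\Var_j$ is the variance over coordinate $j$. The operator $\Gen$ multiplies ANOVA components of order $j$ by $j$, so $\En(u)\le k\|u\|^2$ on $V_k$.

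\paragraph{Specification 1.} Let $V$ be any subspace of the domain of $\En$, of dimension $N\ge1$. Write $\|u\|_\En^2=\|u\|^2+\En(u)$. The model is
\[
\F=\Big\{f\in V^K:\ \sum_y\|f_y\|_\En^2\le M^2\Big\}.
\]

Only the lower bounds use the next condition, which says that the model uses all $N$ dimensions.

\begin{assumption}\label{as:full}
We have $K=2$, $N\ge4$, and $\|u\|_\En\le M\|u\|$ for all $u\in V$.
\end{assumption}

All proofs are in Appendix~\ref{sec:proofs}.

\begin{lem}[Prediction requires $N$ samples]\label{lem:predict}
Suppose Assumptions~\ref{as:lsi} and \ref{as:full} hold. Draw $f$ uniformly from the mean-zero unit vectors of $V$, and let $Y$ have log-odds $f(X)$. Then $I(X;Y)=I_\F\ge c_0$ for every such $f$, where $c_0=c_0(\kappa,M)>0$. However, every predictor trained on $\mathcal D_n$ has expected log loss at least $\log2-\sqrt{n/N}$ and expected error rate at least $\frac12-\frac12\sqrt{n/N}$.
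\end{lem}

In particular, no method beats chance by a fixed margin throughout SigRF when $n=o(d^k)$.

\section{Conditional Entropy and Mutual Information Estimation}

We now construct an estimator that succeeds far below this threshold.

\subsection{Calculating Entropy Quantities without Posteriors}

Let $J$ be the positive semidefinite operator on $L^2(\mu)$ with range $V$ such that $\|Ju\|_\En=\|u\|$ for $u\in V$. It is a contraction. Applying operators coordinatewise, $\F$ is the image under $J$ of the ball of radius $M$ in $L^2(\mu)^K$. Therefore
\begin{equation}\label{eq:phi}
H_\F(Y|X)=\Phi(g),\qquad g=Jp,\qquad \Phi(g)=\min_{\|\theta\|\le M}\Big\{\int\psi(J\theta)\,d\mu-\ip g\theta\Big\}.
\end{equation}
Here $\|g\|\le1$, and $\Phi$ is $M$-Lipschitz. Given an orthonormal basis $e_1,\dots,e_N$ of $V$, a batch of $s$ samples yields the unbiased estimate
\begin{equation}\label{eq:ghat}
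\hat g_y=\frac1s\sum_{i=1}^s\I[Y_i=y]\sum_{a=1}^N e_a(X_i)\,Je_a .
\end{equation}
Since $\ip{\hat g_y}u=s^{-1}\sum_i\I[Y_i=y](Ju)(X_i)$, the covariance operator of $\hat g_y$ has norm at most $1/s$ and rank at most $N$. Its trace, the squared error of $\hat g_y$, can be of order $N/s$. Its Hilbert--Schmidt norm is much smaller:
\begin{equation}\label{eq:hs}
\|\Cov\hat g_y\|_\HS\le\sqrt N/s .
\end{equation}
We will compute $\Phi$ by operations that are sensitive only to this smaller norm.

\subsubsection{Formulas}
Let $\Pi_D$ be the spectral projection of $\Gen$ onto $[0,D]$, and let $E_D$ be its range. On $[q]^d$ we have $E_k=V_k$. A \emph{formula} is a finite rooted tree whose nodes take values in $L^2(\mu)$. Each leaf holds the constant function $1$ or one coordinate of an input in $L^2(\mu)^K$. Each internal node applies one of the following operations to its children:
\[
au+bv\quad(a,b\in\Real),\qquad Au\quad(A\text{ a linear contraction}),\qquad \ip uv\,w,\qquad (\Pi_Du)(\Pi_Dv).
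\]
The \emph{shape} of a formula consists of the tree, the types of its nodes, its scalars and its cutoffs $D$. It does not include $\mu$ or the contractions. We identify numbers with constant functions.

\begin{lem}[Formulas are insensitive to diffuse noise]\label{lem:noise}
Under Assumption~\ref{as:lsi}, let $Q$ be a scalar-valued formula and let $\|g\|\le1$. At each input leaf, replace $g_y$ by a square-integrable random function with mean $g_y$ whose covariance has Hilbert--Schmidt norm at most $\eta\le1$. If these functions are independent, the result has mean $Q(g)$ and variance at most $C\eta$, where $C$ depends only on $\kappa$ and the shape.
\end{lem}

Formulas can also apply nonlinear functions pointwise. To avoid the obstacle of heavy tails, we take polynomials of the truncated multiplication operator $v\mapsto\Pi_D(fv)$, which is bounded even when $f$ is not.

\begin{lem}[Formulas approximate nonlinearities]\label{lem:nonlin}
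Let $\varphi:\Real^K\to\Real$ be continuous with at most linear growth, and let $D_0,\rho,\varepsilon>0$. Under Assumption~\ref{as:lsi}, there is a formula $Q_\varphi$, with shape depending only on $\varphi,D_0,\rho,\varepsilon,\kappa$, such that
\[
\|Q_\varphi(f)-\varphi(\Pi_{D_0}f)\|\le\varepsilon\qquad\text{for all }f\in L^2(\mu)^K\text{ with }\|f\|\le\rho .
\]
\end{lem}

Unrolling gradient descent for \eqref{eq:phi} then gives the following.

\begin{lem}[Formulas approximate conditional entropy]\label{lem:phi}
Under Assumption~\ref{as:lsi} and Specification 1, for each $\varepsilon>0$ there is a scalar-valued formula $Q$, with shape depending only on $\varepsilon,\kappa,K,M$, such that $|Q(g)-\Phi(g)|\le\varepsilon$ whenever $\|g\|\le1$.
\end{lem}

\subsubsection{Sample Splitting Estimates}
Algorithm~\ref{alg:main} gives each input leaf its own batch. The intermediate functions that it computes may be dominated by noise. Only the final number needs to be accurate.

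\begin{algorithm}[htb]
\caption{Square-Root MI Estimation}\label{alg:main}
\begin{algorithmic}
\Require Sample $\mathcal D_n$, model $(V,M)$, accuracy $\varepsilon$
\State $Q\gets$ the formula of Lemma~\ref{lem:phi} for accuracy $\varepsilon/4$; $\ \ell\gets$ its number of input leaves
\State Form $\ell$ disjoint batches of size $\lfloor n/\ell\rfloor$
\For{each input leaf, holding $g_y$}
\State Replace $g_y$ by the estimate \eqref{eq:ghat} from an unused batch
\EndFor
\State $\hat H(Y|X)\gets$ the value at the root of $Q$
\State $\hat H(Y)\gets$ the entropy of the empirical label frequencies
\Ensure $\hat I_n=\hat H(Y)-\hat H(Y|X)$
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity of Entropy Estimates}

Let $p^*=\sigma(f^*)$, where $f^*$ minimizes the log loss over $\F$. Our main result is the following.

\begin{theorem}[The square-root law]\label{thm:main}
Under Assumption~\ref{as:lsi} and Specification 1, for every $\varepsilon>0$ there is $C=C(\varepsilon,\kappa,K,M)$ such that, for every conditional law of $Y$ given $X$,
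\[
\E|\hat I_n-I_\F|\le\varepsilon\qquad\text{whenever } n\ge C\sqrt N .
\]
For each Lipschitz function $\varphi$ on the probability simplex, $\E\varphi(p^*(X))$ can be estimated with the same guarantee, with $C$ also depending on $\varphi$.
\end{theorem}

When the model is correct, this estimates the true MI and also the Bayes error $1-\E\max_yp_y(X)$. The order $\sqrt N$ is necessary for every model that satisfies Assumption~\ref{as:full}.

\begin{theorem}[Optimality]\label{thm:lower}
Under Assumptions~\ref{as:lsi} and \ref{as:full}, if $n\le\sqrt N$, then every estimator $\hat I$ has $\E|\hat I-I(X;Y)|\ge c_0/3$ for some posterior $\sigma(f)$ with $f\in\F$.
\end{theorem}

\subsection{Decision Forests on Unknown Scales}

For independent features, no knowledge of the marginals is needed. We divide each batch into a partition set, which fixes the bins, and a voting set, which supplies the labels. This is the same device as honesty in \cite{perry,wager}.

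\begin{theorem}[Estimation from ranks]\label{thm:rank}
Let the features be independent with unknown continuous marginals. Let $\F$ follow Specification 1 with $V=V_k$, viewed as functions of $B$. For every $\varepsilon>0$, there are $C=C(\varepsilon,k,q,K,M)$ and an estimator such that $\E|\hat I_n-I_\F|\le\varepsilon$ for all $n\ge Cd^{k/2}$ and every conditional law of $Y$. The estimator uses only the labels and the ranks of each feature. For fixed $\varepsilon,k,q,K,M$, it takes a number of arithmetic operations polynomial in $n$ and $d$.
\end{theorem}

This also covers nonparametric interaction models that have no bins. Suppose the log-odds $G(U)$ of a binary label is a sum of functions of at most $k$ coordinates each, with $\E G^2+\E|\nabla G|^2\le M^2$. Then $f=\E[G\mid B]$ lies in $V_k$, and $\|f\|_\En\le M\sqrt{k+1}$. The Poincar\'e inequality on each cell gives $\E(G-f)^2\le M^2/(\pi q)^2$, and the gap \eqref{eq:gap} for the model of radius $M\sqrt{k+1}$ is at most one eighth of this. So a fixed large $q$ suffices, and the true MI can be estimated from $O(d^{k/2})$ samples. This is $O(\sqrt d)$ for additive models and $O(d)$ for models with all pairwise interactions.

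Finally, let $n^*(\mathcal P,\varepsilon)$ be the least $n$ for which some estimator has $\E|\hat I-I(X;Y)|\le\varepsilon$ throughout a class $\mathcal P$.

\begin{theorem}[The three forests]\label{thm:three}
Fix $k,q,M$ as in Section~\ref{sec:forests}. For every sufficiently small fixed $\varepsilon>0$, as $d\to\infty$,
\[
n^*(\mathrm{RF},\varepsilon)\asymp\log d,\qquad n^*(\mathrm{SigRF},\varepsilon)\asymp d^{k/2},\qquad n^*(\mathrm{IRF},\varepsilon)=O(d^k\log d).
\]
For every $\delta>0$, there is $\varepsilon>0$ such that $n^*(\mathrm{IRF},\varepsilon)\ge d^{k-\delta}$ for all large $d$. The upper bounds are attained using ranks alone, and the lower bounds hold even if the marginals are known.
\end{theorem}

The statement for RF follows from standard arguments and is included for comparison. The statement for IRF shows that the square-root law fails when the link is unknown. Appendix~\ref{sec:design} shows that it also fails for SigRF under an arbitrary feature distribution, even a known one.

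\section{Conclusion}

We showed that in high dimensions the information in a model can be measured with the square root of the data needed to use it. The proof combines two facts. Products of independent low-frequency functions are stable in the Hilbert--Schmidt norm of their covariance, and such products suffice to simulate the fitting of the model. For Platt-scaled forests of depth $k$, this gives the exact order $d^{k/2}$ with a scale-invariant estimator.

The main limitation is the constant. The formula grows very quickly as $\varepsilon$ decreases, and so does the exponent of the running time. Algorithm~\ref{alg:main} therefore settles the dependence on dimension but is not a practical replacement for a forest. The optimal joint dependence on $N$ and $\varepsilon$ is open, as is the exact exponent for IRF at a given accuracy. For dependent features, it would be useful to know how many unlabeled samples can replace knowledge of $\mu$.

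\appendix
\section{Proofs}\label{sec:proofs}

We use three standard facts about the semigroup in Assumption~\ref{as:lsi}.
\begin{enumerate}
\item[(F1)] By the spectral theorem, $\|u-\Pi_Du\|^2\le\En(u)/D$ and $\|u-e^{-t\Gen}u\|^2\le t\,\En(u)$. Also $\En(u)\le D\|u\|^2$ for $u\in E_D$.
\item[(F2)] By the Markov property, $1\in E_D$, the semigroup contracts $L^\infty$, and $\En(\varphi(u))\le\mathrm{Lip}(\varphi)^2\En(u)$ for Lipschitz $\varphi:\Real\to\Real$.
\item[(F3)] By Gross's theorem \cite{gross,bgl,dsc}, $\|e^{-t\Gen}u\|_r\le\|u\|$ for $r=1+e^{2t/\kappa}$. Writing $u=e^{-t\Gen}(e^{t\Gen}u)$, we obtain $\|u\|_r\le C(r,D,\kappa)\|u\|$ for all $u\in E_D$ and $r<\infty$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:predict} (Prediction requires $N$ samples)}

Code the labels as $\pm1$, so that $\E[Y\mid X]=\tau(f(X))$ with $\tau(t)=\tanh(t/2)$. By Assumption~\ref{as:full}, $(f,0)\in\F$, and hence $I(X;Y)=I_\F$.

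Fix $f$. The log-Sobolev inequality and $t\log t\ge-1$ give
\[
\E\big[f^2;|f|>\rho\big]\le(2\kappa M^2+1)/\log\rho^2\qquad(\rho>1).
\]
Let $Z,Z'$ be independent copies of $f(X)$. For a large $\rho=\rho(\kappa,M)$,
\[
\E[(Z-Z')^2;|Z|>\rho]=\E[Z^2;|Z|>\rho]+P(|Z|>\rho)\le\tfrac12 .
\]
Since $\E(Z-Z')^2=2$, it follows that $\E[(Z-Z')^2;|Z|,|Z'|\le\rho]\ge1$. Thus $\Var\tau(Z)\ge\tau'(\rho)^2/2$. Pinsker's inequality gives $I(X;Y)\ge\frac12\Var\tau(Z)\ge\tau'(\rho)^2/4=:c_0$.

A mean-zero $L$-Lipschitz function $G$ on the unit sphere of $\Real^m$ satisfies $\E e^{\lambda G}\le\exp(\lambda^2L^2/(2(m-1)))$, by the log-Sobolev inequality on the sphere and Herbst's argument \cite{bgl}. For $\|u\|\le1$, the map $f\mapsto\ip u{\tau(f)}$ is odd and $\frac12$-Lipschitz. Here $m-1\ge N-2\ge N/2$, so
\begin{equation}\label{eq:sphere}
\E_f\exp\big(\lambda\ip u{\tau(f)}\big)\le\exp\big(\lambda^2/(4N)\big).
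\end{equation}

Write a predicted posterior as $(1+\hat u)/2$ with $|\hat u|\le1$. Condition on the training features and on any internal randomness, all of which are independent of $f$. Then $\hat u$ is one of at most $2^n$ fixed functions. The usual maximal inequality and \eqref{eq:sphere} yield $\E\ip{\hat u}{\tau(f)}\le\sqrt{n\log2/N}$. On a new pair $(X,Y)$, the expected log loss is
\[
\log2-\E\log(1+Y\hat u(X))\ge\log2-\E\ip{\hat u}{\tau(f)} .
\]
For a classifier $\hat u$ with values $\pm1$, the expected error rate is $\frac12-\frac12\E\ip{\hat u}{\tau(f)}$. \qed

\subsection{Proof of Lemma \ref{lem:noise} (Formulas are insensitive to diffuse noise)}

For a random function $u$, write $\bar u$ for its mean and $c_u(x,x')$ for its covariance kernel. Then $\|\Cov u\|_\HS=\|c_u\|_{L^2(\mu\otimes\mu)}$. We prove by induction from the leaves that, at every node, $\bar u$ is the noise-free value, $\|\bar u\|\le C$, and $\|c_u\|_2\le C\eta$.

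The children of a node are independent, because their leaves are disjoint. Each operation is linear or multilinear and bounded, the last one by (F3). So square integrability is preserved, and the claims about means follow. It remains to bound the covariance for each operation.

The covariance of $au+bv$ is $a^2c_u+b^2c_v$. The covariance operator of $Au$ is $A(\Cov u)A^*$, whose Hilbert--Schmidt norm is at most that of $\Cov u$.

For $z=\ip uv$, independence gives
\[
\Var z=\ip{c_u}{c_v}+\ip{c_u}{\bar v\otimes\bar v}+\ip{\bar u\otimes\bar u}{c_v}\le C\eta .
\]
Hence $c_{zw}=(\E z^2)\,c_w+(\Var z)\,\bar w\otimes\bar w$ has norm at most $C\eta$.

For the pointwise product, we may assume $u,v\in E_D$, since $\Pi_D$ is a contraction. Independence gives the pointwise identity
\begin{equation}\label{eq:product}
c_{uv}=c_u\,c_v+c_u\,(\bar v\otimes\bar v)+(\bar u\otimes\bar u)\,c_v .
\end{equation}
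Every factor on the right lies in $E_D\otimes E_D$. Let $\beta=C(4,D,\kappa)$ be the constant in (F3). For $c\in E_D\otimes E_D$, apply (F3) in $x'$, then Minkowski's inequality, then (F3) in $x$:
\[
\|c\|_{L^4_xL^4_{x'}}\le\beta\|c\|_{L^4_xL^2_{x'}}\le\beta\|c\|_{L^2_{x'}L^4_x}\le\beta^2\|c\|_2 .
\]
H\"older's inequality in \eqref{eq:product} now gives
\[
\|c_{uv}\|_2\le\beta^4\big(\|c_u\|_2\|c_v\|_2+\|c_u\|_2\|\bar v\|^2+\|\bar u\|^2\|c_v\|_2\big)\le C\eta .
\]
This completes the induction. The root is a random constant function, so the norm of its covariance kernel is its variance. \qed

\subsection{Proof of Lemma \ref{lem:nonlin} (Formulas approximate nonlinearities)}

The formula first applies $\Pi_{D_0}$, so we may assume $f\in E_{D_0}^K$. The first two steps are a dimension-free version of the core criterion for strong resolvent convergence \cite[Theorem VIII.25]{reed}.

\paragraph{Step 1: an approximate inverse of low frequency.} Let $K=1$, fix $z\in\mathbb C\setminus\Real$, and put $w=1/(f-z)$. Constants may depend on $z,D_0,\rho,\kappa$. The function $t\mapsto1/(t-z)$ is bounded and Lipschitz on $\Real$. Applying (F1) and (F2) to real and imaginary parts gives
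\[
\|w-e^{-t\Gen}w\|\le C\sqrt t,\qquad\|w-e^{-t\Gen}w\|_\infty\le C .
\]
Hence $\|w-e^{-t\Gen}w\|_4\le Ct^{1/4}$. Since $\|f-z\|_4\le C$ by (F3),
\begin{equation}\label{eq:core1}
\|(f-z)(w-e^{-t\Gen}w)\|\le Ct^{1/4}.
\end{equation}
Let $r=1+e^{t/\kappa}>2$. Using (F3) for half of the time $t$ and the spectral theorem for the other half,
\[
\|(1-\Pi_D)e^{-t\Gen}w\|_r\le C\|(1-\Pi_D)e^{-t\Gen/2}w\|\le Ce^{-tD/2}.
\]
By (F3), $\|f-z\|_{2r/(r-2)}\le C_t$. H\"older's inequality therefore gives
\begin{equation}\label{eq:core2}
\|(f-z)(1-\Pi_D)e^{-t\Gen}w\|\le C_te^{-tD/2}.
\end{equation}
Given $\gamma>0$, choose $t$ small and then $D\ge D_0$ large. By \eqref{eq:core1} and \eqref{eq:core2}, the function $u=\Pi_De^{-t\Gen}w$ satisfies $\|(f-z)u-1\|\le\gamma$. In particular, $\|u-w\|\le\gamma/|\mathrm{Im}\,z|$.

\paragraph{Step 2: truncated multiplication.} Define $S_fv=\Pi_D(fv)$ on the complexification of $E_D$. By (F3), this operator is bounded, with $\|S_f\|\le\Lambda=\Lambda(D,\rho,\kappa)$, and it is self-adjoint. Since $u,1\in E_D$,
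\[
(S_f-z)u-1=\Pi_D\big((f-z)u-1\big).
\]
Therefore $\|u-(S_f-z)^{-1}1\|\le\gamma/|\mathrm{Im}\,z|$. Choose a polynomial $\pi$ within $\gamma$ of $t\mapsto1/(t-z)$ on $[-\Lambda,\Lambda]$. The spectral theorem gives
\[
\|\pi(S_f)1-w\|\le\gamma+2\gamma/|\mathrm{Im}\,z| .
\]
The real and imaginary parts of $\pi(S_f)1$ are formulas in $f$, because $S_fv=\Pi_D\big((\Pi_Df)(\Pi_Dv)\big)$. Their shapes depend only on $z,\gamma,D_0,\rho,\kappa$.

\paragraph{Step 3: general functions.} Let $\mathcal C$ be the set of continuous $\varphi:\Real^K\to\Real$ for which the conclusion of the lemma holds. It is a linear space containing the constants. By (F3), the $L^2$ norm of $1+|f|^2$ is uniformly bounded. So $\mathcal C$ is closed under convergence in the weighted norm $\sup_t|\varphi(t)|/(1+|t|^2)$.

For $\omega\ne0$, Step 2 applied to $\omega\cdot f$ shows that $\mathcal C$ contains $t\mapsto\mathrm{Im}\,(\omega\cdot t-z)^{-1}$. These are Poisson kernels in $\omega\cdot t$, and Poisson kernels span a dense subspace of $C_0(\Real)$. Hence $\mathcal C$ contains $\chi(\omega\cdot t)$ for every $\chi\in C_0(\Real)$. By a cutoff, the same holds for every bounded continuous $\chi$.

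Thus $\mathcal C$ contains all trigonometric polynomials, and so all continuous functions that are periodic in each coordinate. A compactly supported continuous function is the weighted limit of its periodizations as the period grows. A continuous function of at most linear growth is a weighted limit of compactly supported ones. \qed

\subsection{Proof of Lemma \ref{lem:phi} (Formulas approximate conditional entropy)}

Let $R(\theta)$ be the objective in \eqref{eq:phi}, and put
\[
R_0(\theta)=\int\psi(\Pi_{D_0}J\theta)\,d\mu-\ip g\theta .
\]
The function $\psi$ is convex and $1$-Lipschitz, with a $1$-Lipschitz gradient. By (F1), on the ball $\|\theta\|\le M$,
\begin{equation}\label{eq:trunc}
|R(\theta)-R_0(\theta)|\le\|(1-\Pi_{D_0})J\theta\|\le M/\sqrt{D_0}.
\end{equation}
Moreover, $R_0$ is convex and $2$-Lipschitz on $L^2(\mu)^K$, and its gradient
\[
\nabla R_0(\theta)=J\Pi_{D_0}\sigma(\Pi_{D_0}J\theta)-g
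\]
is $1$-Lipschitz. Let $G(\theta)$ be the projection of $\theta-\nabla R_0(\theta)$ onto the ball. This map is nonexpansive. Its iterates $\theta_t=G^t(0)$ satisfy \cite[Theorem 3.1]{beck}
\begin{equation}\label{eq:gd}
R_0(\theta_T)\le\min_{\|\theta\|\le M}R_0(\theta)+M^2/(2T).
\end{equation}

We approximate $G$ on $\|\theta\|\le M+1$. Replace each coordinate of $\sigma(\Pi_{D_0}J\theta)$ by the formula from Lemma~\ref{lem:nonlin}. If these are accurate enough, the resulting approximation $v$ of $\theta-\nabla R_0(\theta)$ has norm at most $M+4$. Replace its projection $\min(1,M/\|v\|)\,v$ by $\pi(\|v\|^2)\,v$, where $\pi$ is a polynomial approximating $t\mapsto\min(1,M/\sqrt t)$ on $[0,(M+4)^2]$. This uses only linear combinations and the operation $\ip uv\,w$.

For any $\gamma\in(0,1)$, we thus obtain $K$ formulas $\tilde G$ in $(\theta,g)$ with $\|\tilde G(\theta)-G(\theta)\|\le\gamma/T$ whenever $\|\theta\|\le M+1$ and $\|g\|\le1$. Put $\tilde\theta_t=\tilde G^t(0)$. By induction and nonexpansiveness, $\|\tilde\theta_t-\theta_t\|\le t\gamma/T$ for $t\le T$. In particular, the iterates stay where the approximation is valid. After repeated subexpressions are copied, each coordinate of $\tilde\theta_T$ is a formula in $g$.

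Take $Q_\psi$ from Lemma~\ref{lem:nonlin} with radius $M+1$ and accuracy $\gamma$, and set
\[
Q(g)=\ip1{Q_\psi(J\tilde\theta_T)}-\ip g{\tilde\theta_T}.
\]
Then $|Q(g)-R_0(\theta_T)|\le3\gamma$. By \eqref{eq:trunc} and \eqref{eq:gd},
\[
|Q(g)-\Phi(g)|\le3\gamma+M^2/(2T)+M/\sqrt{D_0}.
\]
Choose $D_0,T,\gamma$ to make this at most $\varepsilon$. The space $V$ enters only through the contraction $J$, so the shape depends only on $\varepsilon,\kappa,K,M$. \qed

\subsection{Proof of Theorem \ref{thm:main} (The square-root law)}

Let $s=\lfloor n/\ell\rfloor\ge\sqrt N$, and recall that $\ell$ depends only on $\varepsilon,\kappa,K,M$. By \eqref{eq:phi}, \eqref{eq:hs}, and Lemmas~\ref{lem:noise} and \ref{lem:phi},
\[
\E|\hat H(Y|X)-H_\F(Y|X)|\le\varepsilon/4+\big(C\sqrt N/s\big)^{1/2}.
\]
Entropy is uniformly continuous on the simplex, so $\E|\hat H(Y)-H(Y)|\le\varepsilon/4$ once $n\ge C(\varepsilon,K)$. This proves the first claim.

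For the second, use the notation of the preceding proof. The Bregman divergence of $\psi$ is a Kullback--Leibler divergence between softmax vectors. First-order optimality on the ball therefore gives
\[
\E\KL\big(p^*\,\|\,\sigma(J\theta)\big)\le R(\theta)-\Phi(g)\qquad(\|\theta\|\le M).
\]
This shows that $p^*$ is unique. At $\theta_T$, the right side is at most $a=M^2/(2T)+2M/\sqrt{D_0}$. By Pinsker's inequality and \eqref{eq:trunc},
\[
\|p^*-\sigma(\Pi_{D_0}J\tilde\theta_T)\|\le\sqrt{2a}+M/\sqrt{D_0}+\gamma .
\]
So the formula $\ip1{Q_{\varphi\circ\sigma}(J\tilde\theta_T)}$ approximates $\E\varphi(p^*(X))$ to any prescribed accuracy. Estimate it by Lemma~\ref{lem:noise} as before. \qed

\subsection{Proof of Theorem \ref{thm:lower} (Optimality)}

We use the second moment method \cite{ingster}. Let $P_0$ be the law of the sample for $f=0$, where the MI is zero. Let $P_1$ be the mixture from Lemma~\ref{lem:predict}, where the MI is always at least $c_0$. For independent draws $f,f'$, inequality \eqref{eq:sphere} gives
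\[
1+\chi^2(P_1\|P_0)=\E\big(1+\ip{\tau(f)}{\tau(f')}\big)^n\le\E e^{n\ip{\tau(f)}{\tau(f')}}\le e^{n^2/(4N)}\le e^{1/4}.
\]
The total variation distance is thus at most $\frac12\sqrt{e^{1/4}-1}<\frac13$. For any estimator, the risk under $P_0$ and the average risk under $P_1$ sum to at least $\frac23c_0$. \qed

\subsection{Proof of Theorem \ref{thm:rank} (Estimation from ranks)}

Let $\mu$ be uniform on $[q]^d$. Equation \eqref{eq:phi} holds with $g_y=J\,P(Y=y\mid B=\cdot)$. We change only the estimates at the leaves.

Use batches of $(q+1)s-1$ points, with $s$ as large as possible. The first $qs-1$ points form the partition set. For each feature $j$, their order statistics of ranks $s,2s,\dots,(q-1)s$ define a binning $\hat b_j:\Real\to[q]$. Apply \eqref{eq:ghat} to the other $s$ points, with $\hat b(X_i)$ in place of $X_i$. This uses only ranks, so we may assume that $X$ is uniform on $[0,1]^d$.

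The $l$th threshold then has mean $l/q$ and variance at most $1/(4qs)$. For a fresh $X$, exchangeability shows that $\hat B_j=\hat b_j(X_j)$ is exactly uniform on $[q]$, once we average over the partition set. The pairs $(B_j,\hat B_j)$ are independent across $j$, and $P(B_j\ne\hat B_j)\le Cs^{-1/2}$. In particular, $\hat B$ has law $\mu$.

Fix a unit vector $u$, and put $f=Ju\in V_k$. Then $\|f\|\le1$, $\En(f)\le1$, and
\[
\ip{\hat g_y}u=\frac1s\sum_{i=1}^s\I[Y_i=y]\,f(\hat b(X_i)).
\]

\paragraph{Mean.} We have $g'_y:=\E\hat g_y=J\,P(Y=y\mid\hat B=\cdot)$, so $\|g'\|\le1$. Let $A$ be the transition matrix from $B_j$ to $\hat B_j$. It is doubly stochastic, hence a contraction, and $\|A-\mathrm{Id}\|\le Cs^{-1/2}$. The operator $A^{\otimes d}$ preserves each ANOVA subspace, and on the subspace indexed by a set $S$ it acts only in the coordinates of $S$. Thus $\|A^{\otimes d}-\mathrm{Id}\|\le kCs^{-1/2}$ on $V_k$, and
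\[
\ip{g'_y-g_y}u^2\le\E\big(f(\hat B)-f(B)\big)^2=2\ip f{(\mathrm{Id}-A^{\otimes d})f}\le Cs^{-1/2}.
\]
Hence $\|g'-g\|\le Cs^{-1/4}$, with $C$ independent of $d$.

\paragraph{Covariance.} Condition on the partition set. The conditional variance of $\ip{\hat g_y}u$ has expectation at most $\E f(\hat B)^2/s\le1/s$. The conditional mean
\[
W=\E_X\big[p_y(X)f(\hat b(X))\big]
\]
is a function of the independent binnings $\hat b_1,\dots,\hat b_d$. Replace $\hat b_j$ by an independent copy $\hat b'_j$ to obtain $W^{(j)}$, and let $\delta_j=P_X(\hat b_j(X_j)\ne\hat b'_j(X_j))$. This probability is at most the sum of the distances between corresponding thresholds, so $\E\delta_j^2\le C/s$.

Let $o_j$ be the range of $f$ over coordinate $j$, viewed as a function of the other coordinates. Then $o_j^2\le2q\Var_jf$. Since $0\le p_y\le1$ and the features are independent,
\[
|W-W^{(j)}|\le\delta_j\,\E_X\big[o_j(\hat b(X))\big].
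\]
The two factors are independent. By the Efron--Stein and Jensen inequalities,
\[
\Var W\le\frac Cs\sum_j\E\,o_j(\hat B)^2\le\frac Cs\,\En(f)\le\frac Cs .
\]
So $\Cov\hat g_y$ has norm at most $C/s$ and rank at most $\dim V_k$. Its Hilbert--Schmidt norm is at most $Cd^{k/2}/s$.

\paragraph{Conclusion.} Apply Lemmas~\ref{lem:noise} and \ref{lem:phi} at $g'$, and use that $\Phi$ is $M$-Lipschitz. For $s\ge Cd^{k/2}$,
\[
\E|\hat H(Y|X)-\Phi(g)|\le\varepsilon/4+C(d^{k/2}/s)^{1/2}+Cs^{-1/4}.
\]
The term $\hat H(Y)$ is handled as before. If $D\ge k$ bounds all cutoffs, every node of the formula lies in $E_{2D}$. This space has dimension polynomial in $d$. In a product ANOVA basis, the projections and $J=(1+\Gen)^{-1/2}\Pi_k$ are diagonal, and the product of two basis functions has boundedly many terms. This gives the bound on the number of operations. \qed

\subsection{Proof of Theorem \ref{thm:three} (The three forests)}

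In the lower bounds we take $X$ uniform on $[0,1]^d$. Let $\chi_j=1$ if $B_j>q/2$, and $\chi_j=-1$ otherwise.

\paragraph{SigRF.} The class is contained in the model with $V=V_k$ and radius $M\sqrt{k+1}$, so Theorem~\ref{thm:rank} gives the upper bound. Assumption~\ref{as:full} holds with radius $\sqrt{k+1}$, and the distributions in the proof of Theorem~\ref{thm:lower} belong to SigRF. The positions of the features within their bins do not affect the likelihood ratio. This gives the lower bound.

\paragraph{Upper bounds for RF and IRF.} Let $\mathcal A$ be a family of sets of VC dimension $v$. Suppose each $p$ in the class is within $L^2$ distance $\gamma$ of a function that is constant on the cells of a partition into at most $L$ sets from $\mathcal A$. Estimate the MI by the largest plug-in MI between cell and label over all such partitions.

The largest true value is at most $I(X;Y)$, by data processing. It tends to $I(X;Y)$ uniformly as $\gamma\to0$, because $h$ is uniformly continuous. The largest error in a cell-label frequency has expectation $O(\sqrt{v/n})$ \cite{dl}, and the MI of an $L\times2$ table is uniformly continuous. Thus $O(v)$ samples suffice for a fixed accuracy, provided $L$ does not depend on $d$.

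For RF, use Maurey's sampling argument. An average of $T$ trees drawn according to the forest's weights has mean squared error at most $1/T$. Their common refinement has at most $2^{kT}$ cells, each an intersection of at most $kT$ axis-parallel half-spaces. Such sets have $v=O(\log d)$.

For IRF, partition the values of $p$ into $L$ intervals of length $1/L$. Each cell is the set on which some $f\in V_k$, composed with some binning, lies in an interval. On $n$ points there are at most $(n+1)^{dq}$ binnings. By Sauer's lemma, each gives at most $(n+1)^{O(d^k)}$ such sets. So $v=O(d^k\log d)$. Both families allow arbitrary thresholds, so both estimators use only ranks.

\paragraph{Lower bound for RF.} Compare $p=\frac12$ with $p=(1+\chi_j)/2$ for a uniformly random $j$. The MI is $0$ or $\log2$, and the $\chi^2$ divergence between the sample laws is $(2^n-1)/d$. If $n\le\log_2d$, their total variation distance is at most $\frac12$, so some risk is at least $(\log2)/4$.

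\paragraph{Lower bound for IRF.} We may assume $\delta<k$ and $n=\lfloor d^{k-\delta}\rfloor$. Fix an integer $r>8k/\delta$, and let $G$ be standard normal.

We first choose two links. Let $m_0$ be nondecreasing and Lipschitz, with values in $[\frac14,\frac34]$ and $m_0(t)=\frac12+\frac t8$ on $[-1,1]$. On $(-1,1)$, the function $h'(m_0)$ is not a polynomial. Hence there is a smooth $\zeta$, compactly supported in $(-1,1)$, with
\[
\E[\zeta(G)G^j]=0\quad(0\le j\le r),\qquad\E[\zeta(G)h'(m_0(G))]\ne0 .
\]
Let $m_1$ be $m_0$ plus a sufficiently small nonzero multiple of $\zeta$. Then $m_1$ is nondecreasing and has the same Hermite coefficients as $m_0$ through order $r$. Moreover, the two numbers
\[
I_b=h(\E m_b(G))-\E h(m_b(G)),\qquad b\in\{0,1\},
\]
are different.

Let $N'=\binom dk$ and $f=N'^{-1/2}\sum_{|S|=k}\xi_S\prod_{j\in S}\chi_j$, with independent standard normal $\xi_S$. Under hypothesis $b$, the posterior is $m_b(f)$. At each point, $f$ is standard normal. For Lipschitz $\varphi$, the Gaussian Poincar\'e inequality shows that $\int\varphi(f)\,d\mu$ has variance $O(1/N')$. So under hypothesis $b$ the MI converges in probability to $I_b$.

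Given the features, the vector $(f(X_i))_{i\le n}$ is Gaussian with covariance $\mathrm{Id}+\Delta$. Here $\Delta$ has zero diagonal, $\Delta_{il}=a_i\cdot a_l/N'$ for $i\ne l$, and $a_i=(\prod_{j\in S}\chi_j(X_i))_{|S|=k}$. For $n\le N'$ independent isotropic vectors of length $\sqrt{N'}$, \cite[Theorem 5.62]{vershynin} states that
\[
\E\|\Delta\|\le C\sqrt{\nu\log n/N'},\qquad \nu=\frac1{N'}\,\E\max_i\sum_{l\ne i}(a_i\cdot a_l)^2 .
\]
For fixed $X_l$, the quantity $a_i\cdot a_l/\sqrt{N'}$ is a unit vector of $V_k$ evaluated at $X_i$. By (F3), each of its moments is bounded independently of $d$. Bounding the maximum by an $\ell_t$ norm gives $\nu\le C_tn^{1+1/t}$ for every $t\ge1$. Taking $t$ large, we conclude that $\|\Delta\|\le\eta:=d^{-\delta/4}$ with probability tending to one.

On this event we can represent
\[
(f(X_i))_{i\le n}=\sqrt{1-\eta}\,W+\sqrt\eta\,Z,
\]
where $W\sim\mathcal N(0,\mathrm{Id})$ and $Z\sim\mathcal N(0,\mathrm{Id}+\Delta/\eta)$ are independent. Given the features and $Z$, the labels are independent, with probabilities $\bar m_b(Z_i)$, where
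\[
\bar m_b(z)=\E\,m_b\big(\sqrt{1-\eta}\,G+\sqrt\eta\,z\big).
\]
By Mehler's formula, this smoothing multiplies the $j$th Hermite coefficient by $\eta^{j/2}$. Each $Z_i$ is standard normal, so $\E|\bar m_0(Z_i)-\bar m_1(Z_i)|\le\eta^{(r+1)/2}$. The two samples can therefore be coupled to agree except with probability
\[
o(1)+n\eta^{(r+1)/2}\le o(1)+d^{\,k-\delta(r+1)/8}=o(1).
\]
For large $d$, no estimator achieves risk $\varepsilon=|I_0-I_1|/4$ under both hypotheses. \qed

\subsection{Necessity of a Condition on the Features}\label{sec:design}

Let $N=\dim V_k$. There are $N$ points of $[q]^d$ on which the functions in $V_k$ take arbitrary values. Let the feature vector be uniform on these points. Since $h$ is not a polynomial, for every $r$ there are two laws on $[\frac13,\frac23]$ with the same first $r$ moments and different means of $h$. Draw the $N$ posterior values independently from one of these laws. Every outcome is a Platt-scaled forest whose log-odds are at most $\log2$ in absolute value on the support.

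As $N\to\infty$, the MI concentrates at two different values under the two laws. The labels have the same conditional distribution under both unless some point is sampled more than $r$ times, which has probability at most $n^{r+1}/N^r$. So at some fixed accuracy, order $N^{r/(r+1)}$ samples are necessary, although the feature distribution is known. This is the moment-matching obstruction of \cite{lns,wuyang}, which Assumption~\ref{as:lsi} and the norm bound in Specification 1 rule out.

\end{document}
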